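# Volume of the learning space of ReLU networks: learning coefficients and canonical balances

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular learning theory measures the complexity of a model by its learning coefficient, the exponent with which the volume of nearly optimal parameters shrinks. This volume is taken in the whole parameter space, whereas a ReLU network trained by gradient flow stays on an invariant set fixed by the initial balances of its neurons. We ask what the learning coefficient of that set is. For any directed acyclic architecture, we give a necessary and sufficient cut condition for one generic invariant set to have a coefficient no larger than another for every rescaling-invariant objective. The classical coefficient is the least generic value. It is attained, for all objectives at once, near the balance "in-degree minus out-degree". Singular invariant sets can go below it, but only by a sharp factor determined by edge connectivity. Exact formulas show that the coefficient can exceed the classical one by a factor exponential in the depth, and that it can differ between connected components of one invariant set.

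## 1 Introduction

Gradient flow on a ReLU network conserves the *balance* of each hidden neuron, the squared norm of its incoming weights minus that of its outgoing weights (Du et al., 2018). Training therefore takes place on the set $\mathcal H_G(c)$ of parameters with a given balance vector $c$. Nurisso et al. (2026) characterized the connectedness and the singularities of this *invariant set* for any directed acyclic graph (DAG) $G$, and showed that it is almost surely smooth. Leroy et al. (2026) then proved that, away from sub-networks, all invariant sets are homeomorphic and realize the same functions.

These results do not say how much *volume* an invariant set gives to each function. Volume is what singular learning theory measures: the parameters with excess loss at most $\varepsilon$ have volume about $\varepsilon^{\lambda}$, and $2\lambda$ acts as an effective number of parameters (Watanabe, 2009). We ask whether this *learning coefficient* survives the restriction to the invariant set. In general it does not, and the discrepancy is governed by the graph.

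We prove the following.

- We characterize the pairs of generic balances whose learning coefficients are ordered for every objective (Theorem 1).
- We show that the classical coefficient is the minimum over generic balances, and we characterize the balances that always attain it. The initialization is irrelevant exactly when each hidden neuron has equal in-degree and out-degree (Theorem 2).
- We find the optimal bound on how far a singular invariant set can fall below the classical coefficient (Theorem 3).
- We compute the coefficient of the path norm on any DAG (Theorem 4), and that of the teacher–student loss on each connected component for shallow ReLU networks (Theorem 5).

Theorems 1–3 hold at any depth and need no knowledge of the loss or the data. They therefore apply even where the coefficients themselves are unknown.

### 1.1 Related works

**Invariant sets.** Their topology was studied by Nurisso et al. (2024) for shallow networks and by Nurisso et al. (2026) for DAGs. The closest work is Leroy et al. (2026), who compare invariant sets functionally, topologically and dynamically. We use their rescaling map. To our knowledge, the learning coefficient of an invariant set has not been considered before.

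**Learning coefficients.** On the whole parameter space, there are exact results for deep linear networks (Aoyagi, 2024), results for polynomial networks (Graziani, 2026), upper bounds for deep ReLU networks (Nagayasu & Watanabe, 2023) and numerical estimators (Lau et al., 2023). Theorem 4 is an instance of the Newton polyhedron method for monomials (Lin, 2017). Theorem 5 uses the cubic flatness of the loss at duplicated ReLU neurons and the idea of detecting neurons with test functions (Zhou et al., 2021; Xu & Du, 2023). It parallels the result of Rousseau & Mengersen (2011) that the prior decides whether the spare components of a mixture empty out or merge.

**Symmetry and volume.** Orbit volumes appear as entropy terms in Menon & Yu (2025) and Portilheiro et al. (2026). Kobialka et al. (2026) study expected balancedness under Gaussian priors. We instead condition on an arbitrary balance.

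**Quiver varieties.** Up to sign, in-degree minus out-degree is the *canonical weight* of a quiver (Altmann & Hille, 1999). The idea that the canonical class orders the quotients on the two sides of a wall comes from birational geometry (Thaddeus, 1996; Kawamata, 2002). Corollary 1 is a real, measure-theoretic counterpart of it. Our proofs do not use that theory.

## 2 Setup and notation

This section recalls the invariant set, defines its learning coefficient and computes its volume element. Section 3 states the results, and the longer proofs are in the appendix.

**DAG neural networks.** We follow the notation of Nurisso et al. (2026). The DAG $G=(V,E)$ has a set $\tilde V$ of $n$ hidden neurons, each with at least one incoming and one outgoing edge. Biases are edges from a constant input. The activation is $\sigma(z)=\max\{z,\gamma z\}$ with $0\le\gamma\le1$, the parameter space is $\Theta=\mathbb R^E$, and the network function is $f_G(\cdot;\theta)$.

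We write $\tilde B$ for the incidence matrix restricted to hidden neurons. Thus $(\tilde B^\top q)_{(u,v)}=q_v-q_u$, with $q=0$ on inputs and outputs. Gluing all inputs and outputs into one root and forgetting directions gives a connected multigraph $G'$.

**Invariant sets.** The invariant set is $\mathcal H_G(c)=\{\theta:\tilde B\theta^2=c\}$, where the square is entrywise. The two *sides* of a nonempty set $W\subseteq\tilde V$ are the set $E^-(W)$ of edges entering it and the set $E^+(W)$ of edges leaving it. On $\mathcal H_G(c)$,
$$c(W):=\sum_{v\in W}c_v=\sum_{e\in E^-(W)}\theta_e^2-\sum_{e\in E^+(W)}\theta_e^2. \tag{1}$$
We call $c$ *generic* if no $c(W)$ vanishes. In that case, by (1), the support of every $\theta\in\mathcal H_G(c)$ contains a spanning tree of $G'$, and $\mathcal H_G(c)$ is smooth.

**Rescaling.** For $q\in\mathbb R^{\tilde V}$, the map $T_q\theta=e^{\tilde B^\top q}\odot\theta$ preserves the network function. It also preserves the product $\Phi_\pi(\theta)=\prod_{e\in\pi}\theta_e$ along each input–output path $\pi$.

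Let $\Theta^\circ$ be the set of parameters with no zero weight. For every $\theta\in\Theta^\circ$ and every $c$, exactly one rescaling $\theta^c=T_p\theta$ lies in $\mathcal H_G(c)$, and $p$ is the minimizer of
$$F(p)=\tfrac12\|T_p\theta\|^2-\langle c,p\rangle \tag{2}$$
(Leroy et al., 2026, Theorem 1 and its proof). The Hessian of $F$ is positive definite, so $\theta^c$ depends smoothly on $\theta$.

**Learning coefficients.** Fix $R\ge1$ and the rescaling-invariant region $\Omega=\{\theta:\max_\pi|\Phi_\pi(\theta)|\le R\}$. Its intersection with each invariant set is compact (Lemma 1). Let $\mathrm{vol}_c$ be the $(|E|-n)$-dimensional Hausdorff measure on $\mathcal H_G(c)$, and let $\mathcal N$ be the standard Gaussian measure on $\Theta$.

An *objective* is a rescaling-invariant Borel function $K:\Theta\to[0,\infty]$. The excess of any unregularized training or population loss over its infimum is an objective.

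**Definition 1 (Learning coefficient of an invariant set).** We set
$$\lambda_K(c)=\liminf_{\varepsilon\to0}\frac{\log \mathrm{vol}_c(\Omega\cap\{K\le\varepsilon\})}{\log\varepsilon}\in[0,\infty].$$
The *classical coefficient* $\lambda_K(\Theta)$ is defined in the same way with $\mathcal N$ in place of $\mathrm{vol}_c$.

When the limit exists, the free energy $-\log\int_\Omega e^{-NK}d\mathrm{vol}_c$ grows like $\lambda_K(c)\log N$. For generic $c$, a Gaussian initialization conditioned on its balance has a density with respect to $\mathrm{vol}_c$ that is bounded above and below on $\Omega$. So $\lambda_K(c)$ is also the learning coefficient of the prior conditioned on the conserved quantities.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $G$, $R$, the balances and auxiliary exponents, but not on the set being measured.

**The volume element.** Define
$$\Pi(\theta)=\prod_{e\in E}|\theta_e|,\qquad \Lambda(\theta)=\tilde B\,\mathrm{diag}(\theta^2)\tilde B^\top,\qquad \kappa_v=\deg^-(v)-\deg^+(v).$$
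Then $\kappa(W)=|E^-(W)|-|E^+(W)|$, and
$$\Pi(T_q\theta)=e^{\langle\kappa,q\rangle}\,\Pi(\theta). \tag{3}$$
Put $\Pi_c(\theta)=\Pi(\theta^c)$ on $\Theta^\circ$ and $\Pi_c=0$ elsewhere. This function is itself an objective.

On $\Theta^\circ$, write $\log|\theta|=y+\tilde B^\top p$ with $y\in\ker\tilde B$. The vector $y$ and the signs of the weights label the orbit of $\theta$. Let $\nu$ be Lebesgue measure in $y$ on each sign pattern, normalized so that
$$d\theta=\Pi(\theta)\,dp\,d\nu. \tag{4}$$

**Proposition 1.** *For every $c$ and every rescaling-invariant Borel set $A\subseteq\Omega$,*
$$\mathrm{vol}_c(A)=\int_A\frac{\Pi_c}{\sqrt{\det\Lambda(\theta^c)}}\,d\nu .$$
*If $c$ is generic, then $\mathrm{vol}_c(A)\asymp\int_A\Pi_c\,d\nu$.*

*Proof.* The polyhedron $\{x\ge0:\tilde Bx=c\}$ contains a strictly positive point. The set $\mathcal H_G(c)\setminus\Theta^\circ$ is the preimage of a union of its proper faces under the finite-to-one map $\theta\mapsto\theta^2$, so it is $\mathrm{vol}_c$-null.

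The map $(y,q)\mapsto T_q\theta^c(y)$ differs from the coordinates $(y,p)$ by a shear, so its Jacobian at $q=0$ is $\Pi_c$. Its derivatives in $q$ are the rows of $\tilde B\,\mathrm{diag}(\theta^c)$. They are normal to $\mathcal H_G(c)$ and have Gram matrix $\Lambda(\theta^c)$. Dividing by the volume they span gives the formula.

By the matrix-tree theorem,
$$\det\Lambda(\theta)=\sum_{T}\prod_{e\in T}\theta_e^2, \tag{5}$$
where $T$ ranges over the spanning trees of $G'$. For generic $c$, this is positive on the compact set $\mathcal H_G(c)\cap\Omega$. ∎

## 3 Learning coefficients of the invariant set

### 3.1 Comparing invariant sets

**Definition 2 (Removable edges and prices).** A set $S\subseteq E$ is *removable at $c$* if some $\theta\in\mathcal H_G(c)$ vanishes on $S$. If $c$ is generic and a side of $W$ is removable, the *price* $\mathrm{pr}_c(W)$ is the number of edges on that side. Otherwise the price is undefined.

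By (1), the removable side can only be $E^-(W)$ when $c(W)<0$, and only $E^+(W)$ when $c(W)>0$. Removability is a flow feasibility problem. Its single-edge case decides connectedness (Nurisso et al., 2026, Proposition 4).

**Theorem 1 (Comparison).** *For generic $c$ and $c'$, the following are equivalent.*

1. *$\lambda_K(c')\le\lambda_K(c)$ for every objective $K$.*
2. *$\mathrm{vol}_c(A)\lesssim\mathrm{vol}_{c'}(A)$ for all rescaling-invariant Borel sets $A\subseteq\Omega$.*
3. *$\mathrm{pr}_{c'}(W)\le\mathrm{pr}_c(W)$ whenever both prices are defined.*

*If they fail, then statement 1 fails for the continuous semialgebraic objective $\Pi_{c'}$.*

*Proof.* We decompose the rescaling from $\mathcal H_G(c)$ to $\mathcal H_G(c')$ along its level sets. See Appendix A.2. ∎

Intuitively, a group of neurons can be turned down by a factor $t$ by shrinking either of its sides, and the two choices give the same function. The balance dictates which side shrinks, and the volume paid is $t^{\mathrm{pr}_c(W)}$. The theorem says that these one-group comparisons already control all simultaneous degenerations, at any combination of scales.

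**Corollary 1 (Wall crossing).** *Let $c,c'$ be generic, and suppose that $c'(W)\kappa(W)\ge0$ whenever $c(W)c'(W)<0$. Then $\lambda_K(c')\le\lambda_K(c)$ for every $K$. In particular, on generic balances, $\lambda_K(c)$ depends only on the signs of the sums $c(W)$, and $\lambda_K(c+t\kappa)$ is nonincreasing in $t$.*

*Proof.* Suppose both prices of $W$ are defined. If $c(W)$ and $c'(W)$ have the same sign, the prices agree. Otherwise the hypothesis says that $c'$ uses a side of minimum size. ∎

Singular invariant sets occur only on the hyperplanes $c(W)=0$. A random initialization avoids them, but its position relative to them fixes every learning coefficient.

### 3.2 Canonical balances

**Definition 3 (Canonical balance).** A generic $c$ is *canonical* if $\mathrm{pr}_c(W)=\min\{|E^-(W)|,|E^+(W)|\}$ whenever the price is defined.

**Theorem 2 (The classical coefficient is the best generic case).** *Let $c$ be generic.*

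1. *$\lambda_K(c)\ge\lambda_K(\Theta)$ for every objective $K$.*
2. *Equality holds for every $K$ if and only if $c$ is canonical.*
3. *If $c(W)\kappa(W)\ge0$ for all $W$, then $c$ is canonical. This holds in particular when $\|c-t\kappa\|_1<t$ for some $t>0$.*
4. *All generic balances are canonical if and only if $\kappa=0$.*

*Proof.* See Appendix A.3. ∎

Thus $\lambda_K(\Theta)=\min_{c\text{ generic}}\lambda_K(c)$, and a minimizer can be read off the graph before seeing any data. Every initialization in $\Theta^\circ$ can be rescaled to a canonical balance without changing its function. Standard initializations need not be canonical.

**Corollary 2.** *Consider a bias-free multilayer perceptron (MLP) with $d$ inputs and at least two hidden layers, all of width $h$. Draw the weights independently from $N(0,2/\text{fan-in})$. For fixed $d$, the probability that the balance is canonical decays exponentially in $h$.*

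*Proof.* Let $h>d$, and let $v$ be a first-layer neuron with $c_v>0$. The network without $v$ realizes any balance (Nurisso et al., 2026, Proposition 3), and $c_v$ can be supplied from the inputs. Hence $E^+(\{v\})$ is removable, $\mathrm{pr}_c(\{v\})=h>d$, and $c$ is not canonical.

The $h$ first-layer balances are independent copies of $2(\chi^2_d/d-\chi^2_h/h)$. Each is positive with probability tending to $\Pr(\chi^2_d>d)>0$. ∎

### 3.3 Singular invariant sets

At a singularity the determinant in Proposition 1 vanishes, and part 1 of Theorem 2 can fail. The failure is controlled by the edge connectivity of $G'$,
$$\mu=\min_W\big(|E^-(W)|+|E^+(W)|\big).$$

**Theorem 3.** *If $\mu>2$, then for every balance $c$ and every objective $K$,*
$$\lambda_K(c)\ge\Big(1-\frac2\mu\Big)\lambda_K(\Theta).$$
*For every even $\mu\ge4$, the factor cannot be increased.*

*Proof.* See Appendix A.4. ∎

For an MLP whose layers all have width $h$, we have $\mu=2h$. No balance can then lower the classical coefficient by more than a fraction $1/h$.

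### 3.4 Exact coefficients

**Deep networks.** Let $K_0=\sum_\pi\Phi_\pi^2$ be the squared path norm (Neyshabur et al., 2015). A *cut* is a set of edges meeting every input–output path.

**Theorem 4 (Minimum removable cut).**

1. *$2\lambda_{K_0}(\Theta)$ is the minimum size of a cut.*
2. *For generic $c$, $2\lambda_{K_0}(c)$ is the minimum size of a cut that is removable at $c$.*
3. *If all input–output paths have $\ell$ edges, then $2\lambda_{K_0}(0)=(|E|-n)/\ell$.*

*Suppose moreover that $\gamma>0$, that there are no biases, and that each input is joined to each output by at most one path. Then the same formulas hold for the population loss $\mathbb E_{x\sim N(0,I)}\|f_G(x;\theta)\|^2$ of the zero target.*

*Proof.* See Appendix A.5. ∎

The last hypothesis covers trees and butterfly networks. For example, take the complete $h$-ary tree of depth $\ell\ge2$, directed from its $h^\ell$ inputs to one output. If all balances are negative, no edge leaving a hidden neuron can vanish, so the only removable cut is the set of input edges. For the square loss we obtain:

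| Space | $\Theta$ | all $c_v>0$ | $c=0$ | all $c_v<0$ |
|---|---|---|---|---|
| $2\lambda$ | $h$ | $h$ | $h^\ell/\ell$ | $h^\ell$ |

The ratio $\lambda_K(c)/\lambda_K(\Theta)$ can therefore be exponential in the depth on an open set of balances.

**Connected components.** Now take a fully connected, bias-free ReLU network ($\gamma=0$) with $d\ge4$ inputs, one hidden layer and one output. Suppose that no $c_v$ is zero. Call $v$ *frozen* if $c_v<0$. The connected components of $\mathcal H_G(c)$ are labelled by the signs of the output weights of the frozen neurons (Nurisso et al., 2024). For a component $\mathcal C$, define $\lambda_K(\mathcal C)$ by restricting $\mathrm{vol}_c$ to $\mathcal C$.

Let the teacher be $f^*(x)=\sum_{j=1}^k a_j^*\sigma(\langle u_j^*,x\rangle)$, with $k\ge1$, pairwise non-parallel unit vectors $u_j^*$, and $0<|a_j^*|<R$. Let $k_+$ and $k_-$ count the positive and negative $a_j^*$. The objective is $K(\theta)=\mathbb E_{x\sim N(0,I)}(f_G(x;\theta)-f^*(x))^2$.

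**Theorem 5 (Coefficient of a component).** *Suppose that $n_+$ frozen neurons have a positive output weight on $\mathcal C$ and $n_-$ have a negative one. Put $m_\pm=\max\{n_\pm-k_\pm,0\}$. If $m_++m_->n-k$, then $\lambda_K(\mathcal C)=\infty$. Otherwise*
$$2\lambda_K(\mathcal C)=kd+(n-k-m_+-m_-)+d\min\{m_+,m_-\}+\tfrac23(d-1)\,|m_+-m_-| .$$

*Proof.* We cluster the neurons at all scales and write the volume exponent of each configuration as an average of the costs of simple ones. See Appendix A.6. ∎

The four terms count neurons that represent the teacher, neurons that fall silent, frozen neurons that cancel in pairs, and frozen neurons that duplicate a teacher neuron. A frozen neuron cannot fall silent cheaply, because it must shrink $d$ input weights instead of one output weight.

For example, let $d=100$ and $n=11$, with one positive teacher neuron. If all $c_v>0$, then $2\lambda=110$. If all $c_v<0$, the components with $(n_+,n_-)=(6,5)$, $(11,0)$ and $(0,11)$ have $2\lambda=600$, $760$ and $\infty$. The last value is the known obstruction, in which the optimum lies in another component. The first two show that disconnection matters even on components that contain an optimum.

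## 4 Conclusion

Invariant sets that realize the same functions can give them very different volumes. For generic balances, cut sizes decide exactly when one invariant set dominates another. The classical learning coefficient is the most favourable generic case, attained near the ray spanned by $\kappa$. Other balances, including $c=0$, can have much larger coefficients, while singular balances can lower the coefficient only slightly in wide networks.

**Limitations.** The results concern volumes and Gibbs measures on the invariant set. They do not determine where a gradient flow trajectory converges. The "only if" directions in Theorems 1 and 2 range over all objectives, so a particular data loss may have the classical coefficient at a non-canonical balance. We do not compute the coefficient of a data loss for deep fully connected networks. Finally, weight decay and finite step sizes break the conservation laws.

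## A Appendix

Throughout, $A$ denotes a rescaling-invariant Borel subset of $\Omega$.

### A.1 Preliminary lemmas

**Lemma 1.** *For every $c$, the set $\mathcal H_G(c)\cap\Omega$ is compact. Moreover, there is $\eta>0$ such that, if a point of this set satisfies $|\theta_e|<\eta$ for all $e\in S$, then $S$ is removable at $c$.*

*Proof.* Suppose $\theta_e^2\ge X$. If the head of $e$ is hidden, its balance equation gives an outgoing edge with squared weight at least $(X-\|c\|_\infty)/|E|$. Likewise, a hidden tail has such an incoming edge. Iterating extends $e$ to an input–output path whose weights all tend to infinity with $X$. So $X$ is bounded on $\mathcal H_G(c)\cap\Omega$, which is also closed.

If $S$ is not removable, then $\max_{e\in S}|\theta_e|$ has a positive minimum on this compact set. There are finitely many sets $S$. ∎

Lemma 1 holds for every $R$. Hence, for $\theta$ in a bounded subset of $\Theta^\circ$, the point $\theta^c$ is bounded and $\Pi_c(\theta)\lesssim\min_\pi|\Phi_\pi(\theta)|$. It follows that $\Pi_c$ is continuous on $\Theta$. It is semialgebraic because the graph of $\theta\mapsto\theta^c$ is.

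**Lemma 2.** *For every $c$ and all $0<\delta<s<1$,*
$$\int_A\Pi_c\,d\nu\lesssim\mathcal N(A),\qquad \int_A\Pi_c^{\,s}\,d\nu\lesssim\Big(\int_A\Pi_c\,d\nu\Big)^{s-\delta}.$$
*If $c$ is generic, then $\lambda_{\Pi_c}(c)\ge1$.*

*Proof.* The points $T_q\theta^c$ with $\theta\in\Omega\cap\Theta^\circ$ and $\|q\|\le1$ lie in a fixed ball $U$, and $\Pi\asymp\Pi_c$ at these points. By (4), for every $\rho>0$,
$$\int_A\Pi_c^{\,\rho}\,d\nu\lesssim\int_{A\cap U}\Pi^{\rho-1}\,d\theta\le\int_{U}\Pi^{\rho-1}\,d\theta<\infty .$$
Taking $\rho=1$ gives the first bound. Hölder's inequality applied to $\Pi_c^{s-\delta}\cdot\Pi_c^{\delta}$ gives the second. For generic $c$, Proposition 1 gives $\mathrm{vol}_c(\Omega\cap\{\Pi_c\le\varepsilon\})\lesssim\varepsilon^{1-\delta}\int_\Omega\Pi_c^\delta\,d\nu$, and $\delta$ is arbitrary. ∎

For $S\subseteq E$ and $0<t\le1$, let $Q_t(S)\subseteq\Omega$ be the box on which $\theta_e\in[t/2,t]$ for $e\in S$ and $\theta_e\in[1/2,1]$ otherwise. If $S$ and $S'$ are the two sides of a set $W$, then rescaling all of $W$ by $t$ or $1/t$ maps $Q_t(S)$ onto $Q_t(S')$.

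**Lemma 3.** *If $c$ is generic and $S$ is removable at $c$, then $\Pi_c\asymp t^{|S|}$ on $Q_t(S)$, uniformly in $t$.*

*Proof.* Let $\xi\in\mathcal H_G(c)$ vanish on $S$. For $\theta\in Q_t(S)$, let $p$ minimize (2) and put $z=\tilde B^\top p$. Since $\langle c,p\rangle=\sum_e\xi_e^2z_e$,
$$\frac{|E|}2\ \ge\ F(0)\ \ge\ F(p)\ \ge\sum_{e:\,\xi_e\ne0}\Big(\tfrac18e^{2z_e}-\xi_e^2z_e\Big).$$
Each summand is bounded below and tends to $+\infty$ as $|z_e|\to\infty$. So $z$ is bounded on the support of $\xi$, which contains a spanning tree of $G'$. Hence $p$ is bounded, and (3) gives $\Pi_c(\theta)\asymp\Pi(\theta)\asymp t^{|S|}$. ∎

**Lemma 4.** *For every $q\in\mathbb R^{\tilde V}$ there are at most $n$ triples $(g_i,S_i,S_i')$, where $g_i>0$ and $S_i,S_i'$ are the two sides of a set $W_i$, such that*
$$\tilde B^\top q\ge g_i\text{ on }S_i,\qquad \tilde B^\top q\le-g_i\text{ on }S_i',\qquad \langle\kappa,q\rangle=\sum_ig_i\big(|S_i|-|S_i'|\big).$$

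*Proof.* Let $t_1<t_2<\cdots$ be the positive values of $q$, and set $t_0=0$. Take $W_i=\{q\ge t_i\}$, $g_i=t_i-t_{i-1}$, $S_i=E^-(W_i)$ and $S_i'=E^+(W_i)$. Every node outside $W_i$ has $q\le t_{i-1}$, which gives the two inequalities. The positive part of $q$ is $\sum_ig_i\mathbf 1_{W_i}$, which gives its contribution to $\langle\kappa,q\rangle$. Treat the negative part in the same way, with the sides exchanged. ∎

### A.2 Proof of Theorem 1

**(3 ⇒ 2).** Let $\theta\in\mathcal H_G(c)\cap\Omega\cap\Theta^\circ$ and write $\theta^{c'}=T_q\theta$. By Lemma 1, both points have norm at most a constant $M$. Let $\eta$ be valid in Lemma 1 for both balances. Lemma 4 gives
$$|\theta_e|\le Me^{-g_i}\text{ on }S_i,\qquad |\theta^{c'}_e|\le Me^{-g_i}\text{ on }S_i'.$$
If $g_i>\log(M/\eta)$, then $S_i$ is removable at $c$ and $S_i'$ is removable at $c'$. Statement 3 then gives $|S_i|\ge|S_i'|$. The remaining $g_i$ are bounded, so $\langle\kappa,q\rangle$ is bounded below by a constant. By (3), $\Pi_c\lesssim\Pi_{c'}$ on $\Omega$, and Proposition 1 gives statement 2.

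**(2 ⇒ 1).** Take $A=\Omega\cap\{K\le\varepsilon\}$.

**(1 ⇒ 3).** Suppose that some $W$ has a side $S$ removable at $c$ and a side $S'$ removable at $c'$, with $a=|S|<b=|S'|$. Let $A_t$ be the union of the orbits meeting $Q_t(S)$, which are also the orbits meeting $Q_t(S')$. In logarithmic coordinates the boxes are translates of one another, so $\nu(A_t)$ is a positive constant.

By Lemma 3 and Proposition 1, $\mathrm{vol}_c(A_t)\asymp t^a$, while $\Pi_{c'}\asymp t^b$ on $A_t$. For $K=\Pi_{c'}$, Lemma 2 now gives
$$\lambda_K(c)\le a/b<1\le\lambda_K(c'). \qquad ∎$$

### A.3 Proof of Theorem 2

**Part 1.** Proposition 1 and Lemma 2 give $\mathrm{vol}_c(A)\lesssim\mathcal N(A)$.

**Part 2.** Let $c$ be canonical. Take $\theta\in\mathcal H_G(c)\cap\Omega\cap\Theta^\circ$ and any $q$, and apply Lemma 4. On $S_i$ we have $|\theta_e|\le\|T_q\theta\|e^{-g_i}$. So either $e^{g_i}\le\|T_q\theta\|/\eta$, or $S_i$ is removable at $c$, in which case $|S_i|\le|S_i'|$. By (3), for a constant $C$,
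$$\Pi(T_q\theta)\lesssim(1+\|T_q\theta\|)^C\,\Pi(\theta).$$
Using (4) and absorbing the polynomial factor into the Gaussian density, we get
$$\mathcal N(A)\lesssim\int_A\Pi_c\Big(\int e^{-\|T_q\theta^c\|^2/4}\,dq\Big)d\nu .$$

Let $v$ maximize $|q_v|$. If $q_v>0$, follow a path from an input to $v$, and otherwise a path from $v$ to an output. It has at most $n$ edges, so one of them satisfies $(\tilde B^\top q)_e\ge\|q\|_\infty/n$. Since $\theta^c$ is bounded, $\min_e|\theta^c_e|\gtrsim\Pi_c$, and hence $\|T_q\theta^c\|\gtrsim\Pi_c\,e^{\|q\|_\infty/n}$.

The inner integral is therefore $\lesssim(1+|\log\Pi_c|)^n\lesssim\Pi_c^{-\delta}$ for any small $\delta>0$. Lemma 2 gives $\mathcal N(A)\lesssim\mathrm{vol}_c(A)^{1-2\delta}$. Letting $\delta\to0$ yields $\lambda_K(\Theta)\ge\lambda_K(c)$.

Conversely, let $c$ be non-canonical. Then some $W$ has a removable side $S'$ of size $b$ and another side $S$ of size $a<b$. We have $\mathcal N(Q_t(S))\asymp t^a$. By Lemma 3 and rescaling invariance, $\Pi_c\asymp t^b$ on $Q_t(S)$. So $\lambda_{\Pi_c}(\Theta)\le a/b<1\le\lambda_{\Pi_c}(c)$.

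**Part 3.** If $E^-(W)$ is removable, then $c(W)<0$. Hence $\kappa(W)\le0$, and $E^-(W)$ is a side of minimum size. The case of $E^+(W)$ is symmetric. The last assertion holds because $\kappa(W)$ is an integer.

**Part 4.** If $\kappa=0$, part 3 applies to every generic $c$. Otherwise, choose a generic $c$ with $\|c+\kappa\|_1<1$, so that $c(W)\kappa(W)\le0$ for all $W$.

Take a vertex $x$ of $\{x\ge0:\tilde Bx=c\}$. Its support indexes linearly independent columns of $\tilde B$ and contains a spanning tree of $G'$, so it is a spanning tree. For $v\in\tilde V$, let $W_v$ consist of $v$ and its descendants in this rooted tree. Exactly one edge between $W_v$ and its complement carries flow, so $\mathrm{pr}_c(W_v)$ is defined.

The vectors $\mathbf 1_{W_v}$ form a basis, so $\kappa(W_v)\ne0$ for some $v$. Then $c(W_v)\kappa(W_v)<0$, which means that the removable side of $W_v$ is strictly larger than the other. ∎

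### A.4 Proof of Theorem 3

Let $M$ bound the weights on $\mathcal H_G(c)\cap\Omega$. For a point of this set in $\Theta^\circ$, put $w_e=\log(M/|\theta_e|)\ge0$ and $E_s=\{e:w_e>s\}$. Let $T$ be a spanning tree of $G'$ of minimum $w$-weight. By Kruskal's algorithm, $|T\cap E_s|=N_s-1$, where $N_s$ is the number of components of $G'$ with $E_s$ deleted.

If $N_s\ge2$, each component has at least $\mu$ boundary edges, so $|E_s|\ge\mu N_s/2$. In all cases $|T\cap E_s|\le2|E_s|/\mu$. Integrating over $s\ge0$ gives $\sum_{e\in T}w_e\le\frac2\mu\sum_{e\in E}w_e$.

By (5), $\sqrt{\det\Lambda}\ge\prod_{e\in T}|\theta_e|\gtrsim\Pi^{2/\mu}$. Proposition 1 and Lemma 2 now give, for every small $\delta>0$,
$$\mathrm{vol}_c(A)\lesssim\int_A\Pi_c^{1-2/\mu}\,d\nu\lesssim\mathcal N(A)^{1-2/\mu-\delta}.$$
This proves the inequality.

For sharpness, take the bias-free MLP with $\ell\ge2$ weight matrices of size $h\times h$, for which $\mu=2h$. Its edges decompose into $h^2$ input–output paths, so its minimum cut has size $h^2$. Theorem 4, whose proof is independent of this one, gives
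$$2\lambda_{K_0}(\Theta)=h^2,\qquad 2\lambda_{K_0}(0)=h^2-h+h/\ell .$$
The ratio tends to $1-1/h=1-2/\mu$ as $\ell\to\infty$. ∎

### A.5 Proof of Theorem 4

**Parts 1 and 2.** Let $c$ be generic. The zero set of $K_0$ in $\mathcal H_G(c)$ is compact. It is nonempty, because the support of a vertex of $\{x\ge0:\tilde Bx=c\}$ contains no input–output path.

Fix a zero $\xi$, and let $\mathcal E$ be its set of zero weights. Choose a spanning tree of $G'$ in the support of $\xi$. The corresponding columns of $\tilde B\,\mathrm{diag}(\xi)$ form an invertible matrix. So the other weights, which include those in $\mathcal E$, are local coordinates on $\mathcal H_G(c)$ near $\xi$.

Let $j$ be the minimum size of a cut contained in $\mathcal E$. Making its $j$ weights $O(\sqrt\varepsilon)$ shows that $\{K_0\le\varepsilon\}$ has volume $\gtrsim\varepsilon^{j/2}$ near $\xi$.

For the reverse bound, give capacity one to the edges in $\mathcal E$ and infinite capacity to the others. The max-flow min-cut theorem gives $j$ input–output paths, no two of which share an edge of $\mathcal E$. Near $\xi$, the condition $K_0\le\varepsilon$ thus forces $j$ squarefree monomials in disjoint sets of coordinates to be $O(\sqrt\varepsilon)$. Since $|x|^{\delta-1}$ is locally integrable, Markov's inequality bounds the volume by $O(\varepsilon^{(1-\delta)j/2})$ for every small $\delta>0$.

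Finitely many such neighbourhoods cover the sublevel set when $\varepsilon$ is small. The minimum of $j$ over $\xi$ is the minimum size of a removable cut, which proves part 2. The same two estimates, with $\mathcal E=E$ and independent Gaussian coordinates, prove part 1.

**Part 3.** The set $\mathcal H_G(0)$ is a cone of dimension $|E|-n$, and $K_0$ is homogeneous of degree $2\ell$. Hence $\mathrm{vol}_0\{K_0\le\varepsilon\}=\varepsilon^{(|E|-n)/(2\ell)}\,\mathrm{vol}_0\{K_0\le1\}$. The last factor is positive. It is finite because the set is semialgebraic and, by Lemma 1, compact.

**The population loss.** We have $\|f_G(x;\theta)\|\le\|x\|\sum_\pi|\Phi_\pi|$, so the loss is $\lesssim K_0$. By uniqueness of paths, the in-neighbours of any neuron depend on disjoint sets of inputs, so the variances of their contributions add. Also $|\sigma(z)-\sigma(z')|\ge\gamma|z-z'|$ implies $\mathrm{Var}\,\sigma(z)\ge\gamma^2\,\mathrm{Var}\,z$. Induction along the DAG shows that the loss is at least $\gamma^{2n}K_0$. ∎

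### A.6 Proof of Theorem 5

Constants in this section may also depend on the teacher. Write $f_G(x;\theta)=\sum_va_v\sigma(\langle u_v,x\rangle)$, where $u_v$ is the direction of the input weights of $v$ and $a_v$ is their norm times the output weight.

If $c_v>0$, then $(a_v,u_v)\in\mathbb R\times S^{d-1}$ parametrizes the quadric of $v$ diffeomorphically. If $c_v<0$, each sheet of the quadric is a smooth graph over the input weights $w$, with $|a_v|=\|w\|\sqrt{|c_v|+\|w\|^2}$. So on $\mathcal C\cap\Omega$ the $a_v$ are bounded, frozen neurons have $a_v$ of fixed sign, and
$$d\mathrm{vol}_c\asymp\prod_v|a_v|^{s_v-1}\,da_v\,du_v,\qquad s_v=\begin{cases}1&c_v>0,\\ d&c_v<0.\end{cases}$$

Put $\tau=\frac23(d-1)$. An *assignment* gives each student neuron one of four roles:

- a *representative*, at cost $d$, where each teacher neuron has exactly one representative, which must be able to take its sign;
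- a *silent* neuron, at cost $s_v$;
- a *duplicate*, at cost $\tau$;
- a member of a *cancelling pair*, at cost $d$ per pair, where the two members must be able to take opposite signs.

Let $\Gamma$ be the least total cost, with $\Gamma=\infty$ if there is no assignment. We compute $\Gamma$, and then show that $\mathcal C\cap\Omega\cap\{K\le\varepsilon^2\}$ has volume $\varepsilon^{\Gamma+o(1)}$.

#### A.6.1 The least cost

Since $d\ge4$, we have $1<\tau$ and $1+\tau\le d\le2\tau$. Once the representatives are chosen, it is therefore optimal to silence the other non-frozen neurons, pair as many frozen neurons as possible, and make the rest duplicates.

If $p_+$ and $p_-$ frozen neurons of each sign are not representatives, they cost $d\min\{p_+,p_-\}+\tau|p_+-p_-|$. Increasing $p_+$ or $p_-$ by one raises this by $\tau$ or $d-\tau$. Both exceed the cost $1$ of a silent non-frozen neuron, so the optimum has $p_\pm=m_\pm$. Representatives can be chosen exactly when $m_++m_-\le n-k$. Thus $\Gamma$ is the value claimed for $2\lambda_K(\mathcal C)$.

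#### A.6.2 Lower bound on the volume

For unit vectors $u$ and $u^*$,
$$\big\|\sigma(\langle u,x\rangle)-\langle u,x\rangle\mathbf 1_{\langle u^*,x\rangle>0}\big\|_{L^2}\lesssim\|u-u^*\|^{3/2}. \tag{6}$$
Indeed, the difference is supported on a double wedge of angle $O(\|u-u^*\|)$, where it is at most $\|u-u^*\|\|x\|$.

Given an assignment, choose the neurons as follows.

- A silent neuron has $|a_v|\le\varepsilon$, which has volume $\asymp\varepsilon^{s_v}$.
- A cancelling pair has $|a_v|\in[\frac14,\frac12]$, $|a_v+a_{v'}|\le\varepsilon$ and $\|u_v-u_{v'}\|\le\varepsilon$, which has volume $\asymp\varepsilon^d$.
- A duplicate has $\|u_v-u_1^*\|\le\varepsilon^{2/3}$ and $|a_v|$ below a small constant, which has volume $\asymp\varepsilon^\tau$.
- The representative of $j$ has the sign of $a_j^*$. Its vector $a_vu_v$ lies within $\varepsilon$ of $a_j^*u_j^*$ if $j>1$, and within $\varepsilon$ of $a_1^*u_1^*-\sum_{\text{duplicates}}a_wu_w$ if $j=1$. This has volume $\asymp\varepsilon^d$ and forces $u_v=u_j^*+O(\varepsilon^{2/3})$.

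For small $\varepsilon$ these configurations lie in $\mathcal C\cap\Omega$, and (6) gives $K\lesssim\varepsilon^2$ on them. For an optimal assignment their volume is $\asymp\varepsilon^\Gamma$.

#### A.6.3 Upper bound on the volume

Let $\varepsilon$ be small and $K\le\varepsilon^2$.

**Test functions.** Put $\omega=\sum_va_v\delta_{u_v}-\sum_ja_j^*\delta_{u_j^*}$. Since $\sigma(z)+\sigma(-z)=|z|$, the function $\int|\langle u,\cdot\rangle|\,d\omega(u)$ has norm $O(\varepsilon)$ in $L^2(S^{d-1})$.

The operator with kernel $|\langle u,x\rangle|$ acts on spherical harmonics of even degree $l$ by a nonzero scalar of modulus $\asymp(1+l)^{-(d+2)/2}$ (Groemer, 1996, §3.4; Bach, 2017, Appendix D). By duality, every smooth even $\phi$ satisfies
$$\Big|\int\phi\,d\omega\Big|\lesssim\varepsilon\,\|\phi\|_{H^{(d+2)/2}}. \tag{7}$$
Suppose that $r\lesssim1$, that $\phi$ is supported on a set of measure $O(r^{d-1})$, and that its derivatives of each order $i$ are $O(r^{-i})$. Interpolation between integer Sobolev norms then bounds the norm in (7) by $O(r^{-3/2})$.

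From now on we represent $u$ by the matrix $z=uu^\top$ and measure distances between these matrices. A ball of radius $r$ contains a set of directions of measure $O(r^{d-1})$.

Let $C$ be a set of student neurons of diameter at most $nr$, at distance at least $r/2$ from all other student and teacher neurons. Take a cutoff $\chi$ at scale $r$ that equals one on $C$ and zero at the other neurons. For $v_0\in C$, applying (7) to $\chi$ and to the entries of $\chi\cdot(z-z_{v_0})/r$ gives
$$\Big|\sum_{v\in C}a_v\Big|\lesssim\varepsilon r^{-3/2},\qquad\Big\|\sum_{v\in C}a_v(z_v-z_{v_0})\Big\|\lesssim\varepsilon r^{-1/2}. \tag{8}$$

**Representatives.** Let $r_0=C_0\varepsilon^{2/3}$ with $C_0$ a large constant. Apply (7) to a bump $0\le\chi\le1$ of radius $r_0$ with $\chi(z_j^*)=1$. This gives $|\sum_va_v\chi(z_v)-a_j^*|\le|a_j^*|/2$. So some neuron $v_j$ within $r_0$ of $z_j^*$ has $a_{v_j}/a_j^*\ge1/(2n)$.

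The $v_j$ are distinct and are valid representatives. In particular, the sublevel set is empty when $\Gamma=\infty$. Call the other student neurons *spare*.

Now apply (7) with a fixed cutoff that equals one near $z_j^*$ and zero near the other teacher neurons, and with its product with $z-z_j^*$. The spare neurons then determine $a_{v_j}$ and $a_{v_j}(z_{v_j}-z_j^*)$ up to $O(\varepsilon)$. Given the spare neurons, the representatives therefore range over a set of volume $O(\varepsilon^{kd})$.

**Blocks.** Start with one cluster for each spare neuron and one *ground* cluster $\{z_1^*,\dots,z_k^*\}$. Repeatedly merge two clusters at minimum distance, where the distance of two clusters is that of their closest points. Each non-ground cluster carries a *mark*, initially its only neuron. The marks evolve as follows.

- If two non-ground singletons merge, the new mark is the pair they form. Its *anchor* is the member with smaller $|a_v|$. A singleton is its own anchor.
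- In any other merge, one of the two clusters is *closed*. It is the non-ground cluster if the other is the ground. Failing that, it is the singleton if there is one, and either cluster if there is not. The merged cluster keeps the mark, or the ground status, of the other cluster.

Ties are broken by labels. The marks of the closed clusters partition the spare neurons into *blocks* of size one or two. Write $C_b$ for the cluster closed with mark $b$. It consists of $b$ and of blocks closed earlier, and $C_b=b$ if $b$ is a singleton.

Let $r_b$ be the larger of $2r_0$ and the merge distance at which $b$ is closed, rounded up to a power of two. Put $\beta_b=\varepsilon r_b^{-3/2}$, so that $\varepsilon\lesssim\beta_b\lesssim1$. Merge distances are nondecreasing, which gives two facts.

(a) The anchor of $b$ is within $O(r_b)$ of a teacher neuron or of the anchor of a block closed later.

(b) With $v_0$ the anchor of $b$, we have $|\sum_{v\in C_b}a_v|\lesssim\beta_b$ and $\|\sum_{v\in C_b}a_v(z_v-z_{v_0})\|\lesssim\beta_br_b$.

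If the merge distance is at least $2r_0$, then $C_b$ is at least half that distance from the representatives, and (b) is (8). Otherwise $\beta_b\asymp1$, and (b) holds because the $a_v$ are bounded.

For a pair $b=\{v,v'\}$ with anchor $v$, let $\alpha_b$ be $\max\{|a_{v'}|,\beta_b\}$ rounded up to a power of two. The *type* of a configuration records the representatives, the merge history, the anchors, and all $r_b$ and $\alpha_b$. There are $(\log(1/\varepsilon))^{O(1)}$ types, so it suffices to bound the volume of each.

**Volume of a type.** We use Fubini's theorem and choose the variables in the following order.

First choose the positions of the anchors, in reverse order of closing. By (a), each contributes a factor $O(r_b^{d-1})$.

Then choose the remaining variables of each block, in order of closing. For a singleton $\{v\}$, (b) gives a factor $O(\beta_b^{s_v})$. A pair $\{v,v'\}$ with anchor $v$ gives three factors.

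- The variable $a_{v'}$ contributes $O(\alpha_b^{s_{v'}})$.
- We have $|a_v|\le\alpha_b$, and (b) confines $a_v$ to an interval of length $O(\beta_b)$. This contributes $O(\alpha_b^{s_v-1}\beta_b)$.
- The point $z_{v'}$ is confined to a ball of radius $O(r_b\beta_b/\alpha_b)$. If $\alpha_b\le2\beta_b$, this follows from $\|z_{v'}-z_v\|\le r_b$. Otherwise $|a_{v'}|\ge\alpha_b/2$, and it follows from the second bound in (b).

Choose the representatives last. The volume of the type is at most a constant times
$$\varepsilon^{kd}\prod_{b=\{v\}}r_b^{d-1}\beta_b^{s_v}\prod_{b=\{v,v'\}}r_b^{2(d-1)}\,\alpha_b^{s_v+s_{v'}}\,(\beta_b/\alpha_b)^d. \tag{9}$$

**Averaging over scales.** Take any sequence $\varepsilon\to0$ and a nonempty type for each term. Pass to a subsequence on which the combinatorial data are constant and
$$\beta_b=\varepsilon^{t_b+o(1)},\qquad\alpha_b=\varepsilon^{t_b'+o(1)},\qquad 0\le t_b'\le t_b\le1.$$
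Then $r_b^{d-1}=\varepsilon^{\tau(1-t_b)+o(1)}$, and (9) equals $\varepsilon^{X+o(1)}$ with
$$X=kd+\sum_{b=\{v\}}\big[s_vt_b+\tau(1-t_b)\big]+\sum_{b=\{v,v'\}}\big[(s_v+s_{v'})t_b'+d(t_b-t_b')+2\tau(1-t_b)\big].$$
It remains to show that $X\ge\Gamma$.

For $t\in(0,1)$ different from all $t_b$ and $t_b'$, keep the representatives and give the spare neurons the following roles. A singleton is silent if $t<t_b$. A pair is silent if $t<t_b'$ and cancelling if $t_b'<t<t_b$. Every block with $t>t_b$ consists of duplicates. Then $X$ is the integral over $t$ of the total cost of these roles. They form an assignment, except that a cancelling pair might violate the sign condition.

To repair this, take a configuration of the given type with $\varepsilon$ small. Stop the clustering after all merges at distance less than $r=\varepsilon^{2(1-t)/3}$, and note that $r\ge2r_0$. The blocks closed so far are exactly those with $t_b<t$.

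Let $b=\{v,v'\}$ be cancelling, with anchor $v$. Since $b$ is not yet closed, $v'$ lies in a non-ground cluster $C$. By (8), $|\sum_{w\in C}a_w|\lesssim\varepsilon^t$, whereas $|a_{v'}|=\varepsilon^{t_b'+o(1)}$ is much larger. So $C$ contains a neuron $w$ whose sign is opposite to that of $v'$.

In particular, $C$ is not a singleton. All its neurons outside its mark belong to closed blocks, so its mark is $b$. Distinct cancelling pairs therefore lie in distinct clusters, and $w$ is either $v$ or a duplicate. In the second case, exchange the roles of $v$ and $w$, which leaves the cost unchanged.

Doing so for every cancelling pair produces an assignment. The cost at each such $t$ is thus at least $\Gamma$, and $X\ge\Gamma$. Together with A.6.2, this gives $2\lambda_K(\mathcal C)=\Gamma$. ∎
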